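# Global Recovery of Random Pulses from Few FROG Delays via Smoothing Gradient and Frequency Marching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-resolved optical gating (FROG) records the power spectra of a pulse multiplied by delayed copies of itself. For the complete trace, Pinilla, Bendory, Eldar and Arguello showed that a block stochastic gradient method converges to a critical point, provided that its iterates lie near the pulse. We prove global recovery for a variant of their method with a new initialization. For a pulse with $B$ independent Gaussian Fourier coefficients, a number of delays polylogarithmic in $B$ suffices. With any prescribed probability less than one, the iterates converge linearly to the pulse itself, up to trivial ambiguities. For blocks of at least $B$ samples, each digit of accuracy takes polylogarithmically many iterations. The full-gradient version is stable under adversarial noise, and for the complete trace its running time is nearly linear in the size of the data. We also prove local linear convergence for almost every bandlimited pulse whenever at least three delays are recorded.

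## I. Introduction

FROG is a standard technique for measuring ultrashort laser pulses [2]. Its second-harmonic version leads to a phase retrieval problem with quartic measurements. Bendory, Edidin and Eldar [3] proved that these measurements determine a generic bandlimited pulse, even when most delays are omitted. Their proof finds the Fourier coefficients one at a time from the edge of the band. It concerns exact data and does not bound the propagation of errors.

Practical solvers use generalized projections [4], ptychographic updates [5] or multi-grid starts [6]. Pinilla, Bendory, Eldar and Arguello [1] introduced a block stochastic gradient algorithm (BSGA) for a smoothed amplitude loss. Their Theorem 1 assumes that all delays are measured and that the iterates are close to the pulse. It concludes that the smoothing parameter and the gradient tend to zero. It gives no rate, does not identify the limit, and does not cover the initialization.

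Two later works are close to ours. For the related problem of blind ptychography, Melnyk [7] proved sublinear convergence of gradient methods to critical points from any start. For FROG, Pinilla [8] proved that a convex program recovers the pulse if a given initial estimate admits a dual certificate. Beyond the case where that estimate is the pulse itself, the condition is examined numerically. To our knowledge, no efficient FROG algorithm has been proved to reach the pulse from the data alone with a polynomial bound on noise amplification.

Theorem 1 gives such a guarantee for random pulses, with polylogarithmic amplification and polylogarithmically many delays. Theorem 2 treats almost every pulse, as [1] does, and gives local linear convergence to the pulse from three or more delays. We change BSGA in three ways. The iterates are kept in the band. The model and the data are smoothed alike, as in [7], [9]. Finally, the spectral initialization is replaced by one that gradually widens the band.

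The initialization combines the triangular structure found in [3] with frequency marching, a continuation strategy used in inverse scattering and cryo-electron microscopy [10]. The passage from a descent inequality to linear convergence follows [11]. The main new step is to prove that every truncated FROG problem along the path is well conditioned, although the pulse is the only source of randomness. We use matrix chaos inequalities [12], [13] and a chaining argument in the style of [14]. The limiting quadratic form in our proof resembles the one in the projection inequalities of [15].

Section II sets up the problem. Section III states the algorithm and the theorems, Section IV describes the initialization, and Section V concludes. The proofs are in the appendices.

We write $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Linear convolution is denoted by $*$, and coefficient vectors are extended by zeros. Gradients and orthogonality refer to $\mathbb C^m$ as a real space.

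## II. Problem Formulation

The FROG trace of an $N$-periodic signal $x$, with delay step $1\le L<N$, is
$$
Z[p,k]=\Big|\sum_{j=0}^{N-1}x[j]\,x[j+pL]\,e^{-2\pi ijk/N}\Big|^2,\qquad 0\le p<R:=\lceil N/L\rceil .
$$
We assume that the spectrum of $x$ lies in a known band of $B\le N/2$ consecutive frequencies. A modulation only shifts $k$, so we may write
$$
x[j]=N^{-1/2}\sum_{\ell=0}^{B-1}a_\ell e^{2\pi i\ell j/N},\qquad \|x\|_2=\|a\|_2 .
$$
Put $\tau_p=2\pi pL/N$. For $\lambda=(k,\tau)$ define
$$
S_\lambda[\ell,j]=\mathbf 1_{\ell+j=k}\cos\frac{(\ell-j)\tau}{2},\qquad F_\lambda(z)=z^TS_\lambda z. \tag{1}
$$
There is no aliasing, since $2B-2<N$. Expanding the trace and symmetrizing in $(\ell,j)$ gives $Z[p,k]=|F_{k,\tau_p}(a)|^2$. We call the samples with a given $k$ *row $k$*. They depend only on $a_0,\dots,a_k$.

The data are the amplitudes
$$
Y_\lambda=|F_\lambda(a)|+e_\lambda,
$$
where $e$ is real noise. For $k>2B-2$ we set $Y_\lambda=e_\lambda=0$.

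Let $G$ be the group generated by the maps $z_\ell\mapsto e^{i(\vartheta+\vartheta'\ell)}z_\ell$ and by conjugation. It describes the trivial ambiguities of global phase, translation and conjugate reflection [3]. By (1), it preserves every $|F_\lambda|$. We measure the error on the pulse:
$$
\operatorname{dist}(z,a)=\min_{g\in G}\|z-ga\|_2 .
$$

**Definition 1.** Let $V:[0,1]\to(0,1]$ be Lipschitz. A *random pulse with profile $V$* has independent, centered, circular complex Gaussian coefficients with $\mathbb E|a_\ell|^2=V(\ell/B)$.

Examples of profiles are a flat spectrum and a Gaussian-shaped spectrum restricted to the band.

With $\varphi_\mu(w)=\sqrt{|w|^2+\mu^2}$, the loss of one sample is
$$
f_\lambda(z)=\big[\varphi_\mu(F_\lambda(z))-\varphi_\mu(Y_\lambda)\big]^2 .
$$
For exact data it vanishes at $a$ for every $\mu>0$, so $\mu$ need not be decreased.

To avoid using more delays than necessary, we define
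$$
\mathcal T_n=\{\tau_p:\ 0\le p<R,\ \lceil R/n\rceil\text{ divides }p\}.
$$
Its size $r$ satisfies $\frac12\min(R,n)\le r\le\min(R,n)$. It is an arithmetic progression in $[0,2\pi)$ that starts at $0$ and has step between $2\pi/r$ and $8\pi/r$.

## III. Reconstruction Algorithm

The gradient of the loss of one sample is
$$
\nabla f_\lambda(z)=4\Big(1-\frac{\varphi_\mu(Y_\lambda)}{\varphi_\mu(F_\lambda(z))}\Big)F_\lambda(z)\,S_\lambda\bar z. \tag{2}
$$

> **Algorithm 1** (in-band BSGA)
>
> **Input:** data on $\Lambda=\{0,\dots,2B-2\}\times\mathcal T$ for a delay set $\mathcal T$, a point $z^{(0)}\in\mathbb C^B$, a block size $1\le Q\le|\Lambda|$, and $\alpha,\mu>0$.
>
> For $t=0,1,\dots$, independently draw a uniform $Q$-element subset $\mathcal B_t\subset\Lambda$ and set
> $$z^{(t+1)}=z^{(t)}-\frac{\alpha}{Q}\sum_{\lambda\in\mathcal B_t}\nabla f_\lambda(z^{(t)}).$$

In the next theorem $z^{(0)}$ is the output of Algorithm 2 below, and
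$$
\mathcal T=\mathcal T_{4B},\qquad \mu=2\sqrt B,\qquad \alpha=\frac{\min(1,Q/B)}{4\log^{3A_0}(4B)},
$$
where $A_0$ is an absolute constant.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For every profile $V$ and $\delta\in(0,1)$, there are a constant $C_0$ and a choice of the constants of Algorithm 2 such that the following holds. Put $K=C_0\log^{c_0}B$, and suppose that $3\le B\le N/2$ and $\min(B,R)\ge K$. With probability at least $1-\delta$, a random pulse with profile $V$ satisfies:*

1. *(Exact data.) Let $e=0$. For each $Q$, with probability at least $1-\delta$ over the blocks,*
$$
\operatorname{dist}(z^{(t)},a)\le\Big(1-\frac{\min(1,Q/B)}{K}\Big)^t\|a\|_2\qquad\text{for all }t\ge0 .
$$

2. *(Noisy data.) Let $Q=|\Lambda|$. For every $e$ with $|e_{k,\tau}|\le K^{-1}\sqrt{\min(k+1,R)}$, and for all $t\ge0$,*
$$
\operatorname{dist}(z^{(t)},a)\le\Big(1-\frac1K\Big)^t\|a\|_2+K\Big(\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}e_\lambda^2\Big)^{1/2}.
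$$

3. *(Cost.) The initialization takes at most $KB^{4/3}\min(B,R)^{2/3}$ arithmetic operations. A full gradient step takes at most $KB\min(B,R)$.*

*Proof.* See Appendix A. ∎

The theorem allows every $L\le N/K$, whether or not $L$ divides $N$. Both $\|a\|_2$ and a typical amplitude have order $\sqrt B$. Part 2 therefore bounds the limiting relative error by a polylogarithmic multiple of the relative noise. A typical amplitude in row $k<B$ has order $\sqrt{k+1}$, so for $R\ge B$ the noise may be an inverse polylogarithmic fraction of the signal.

The second theorem needs no random model.

**Theorem 2.** *Let $2\le B\le N/2$, $L<N/2$, $e=0$ and $\mu>0$, and let $\mathcal T$ contain all $R$ delays. For almost every $a\in\mathbb C^B$ there are $\rho,\alpha>0$ and $q\in(0,1)$ with the following property. For every $Q$ and $\delta\in(0,1)$, if $\operatorname{dist}(z^{(0)},a)\le\sqrt\delta\,\rho$, then with probability at least $1-\delta$,*
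$$
\operatorname{dist}(z^{(t)},a)^2\le(1-q)^t\rho^2\qquad\text{for all }t\ge0 .
$$

*Proof.* See Appendix C. ∎

Convergence to the pulse implies the stationarity conclusion of [1]. Indeed, each term in the gradient of the objective of [1], with smoothing parameter $\mu'$, is at most a constant times $\|z\|_2\big(\mu'+\big||F_\lambda(z)|-|F_\lambda(a)|\big|\big)$. That gradient thus tends to zero along our iterates whenever $\mu'\to0$.

## IV. Initialization Algorithm

The initialization runs through stages indexed by the number $n$ of rows in use, from a constant $n_0$ up to $4B$. With absolute constants $A_0$ and $A$, stage $n$ has the parameters
$$
\Gamma=\log^{A_0}n,\qquad \varepsilon=\log^{-A}n,\qquad
\Delta=\big\lceil\varepsilon^4n^{2/3}\min(R,n)^{1/3}\big\rceil,\qquad m=\min(B,n-\Delta).
$$
It estimates the first $m$ coefficients.

### A. The first coefficients

Let $m_0$ be the value of $m$ at $n=n_0$. We minimize
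$$
\max_{k<m_0,\ \tau\in\mathcal T_{8n_0}}\big||F_{k,\tau}(z)|-Y_{k,\tau}\big| \tag{3}
$$
over a finite grid $\mathcal Z\subset\mathbb C^{m_0}$. Both $n_0$ and $\mathcal Z$ depend only on $V$ and $\delta$, so this search has constant cost.

### B. Frequency marching

At stage $n$, the index $\lambda=(k,\tau)$ ranges over $\{0,\dots,n-1\}\times\mathcal T_n$, which has $M=nr$ elements. Define
$$
\omega_k=\frac{n+\Delta-k}{n},\qquad \Omega=\operatorname{diag}(\omega_0,\dots,\omega_{m-1}),\qquad
\langle g\rangle=\frac1M\sum_\lambda\omega_kg_\lambda .
$$
The objective is $f(z)=\langle f_\lambda(z)\rangle$ on $\mathbb C^m$, with $\mu=\sqrt n$. The weights reduce the influence of the last rows, which involve coefficients that are not yet estimated.

> **Algorithm 2** (initialization)
>
> 1. Set $n=n_0$, and let $z$ minimize (3) over $\mathcal Z$.
> 2. Repeat $\lceil\Gamma^5\rceil$ times: $z\leftarrow z-(4\Gamma^3)^{-1}\Omega^{-2}\nabla f(z)$.
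> 3. If $n=4B$, return $z^{(0)}=z$. Otherwise replace $n$ by $\min(n+\Delta,4B)$, update the parameters, pad $z$ with zeros to length $m$, and go to step 2.

### C. Computational complexity

For each delay, the values $F_\lambda(z)$ and the weighted sum of (2) over $k$ require a bounded number of convolutions. A gradient therefore costs $O(nr\log n)$ operations. Every change of stage except the last multiplies $n$ by at least
$$
1+\log^{-4A}(4B)\,\min\big(1,R/(4B)\big)^{1/3}.
$$
Up to logarithmic factors, there are thus at most $(B/\min(B,R))^{1/3}$ stages, each of cost $B\min(B,R)$. This proves part 3 of Theorem 1.

## V. Conclusion

With frequency marching as its initialization, a smoothing gradient method recovers a random bandlimited pulse from polylogarithmically many delays, at a linear rate and stably. The global result assumes Gaussian coefficients whose variances are bounded below on a known band. Its constants come partly from compactness arguments, and we make no claim about performance at practical sizes. Explicit constants, and profiles that vanish at the band edge, remain to be treated.

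## Appendix A: Proof of Theorem 1

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le C(\log n)^{c_1}Y$. The exponent $c_1$ is absolute and **does not depend on $A$ or $A_0$**. The positive constants $c$ and $C$ may depend on $V$ and $A$.

We first choose $A_0$ larger than all hidden exponents, and then $A>3A_0$. Next we choose $n_0$ large in terms of $V$ and $\delta$, then $\mathcal Z$, and finally $c_0$ and $C_0$. In particular we may assume
$$
R\ge4\log^{2A}(4B),\qquad K\ge\log^{6A}(4B),\qquad \min(B,R)\ge8n_0 .
$$

For $n_0\le n\le4B$ put
$$
\theta=\Delta/n,\qquad \zeta=(1/r+1/\Delta)^{1/2},\qquad \rho=\varepsilon^5\sqrt{\min(R,n)} .
$$
The definitions give $\Delta\ge\sqrt n$, $\theta\le2\varepsilon^4$, $m\ge n/4$, $\theta\le\omega_k\le2$, and
$$
n^{-1/2}\le\zeta\le\varepsilon,\qquad \zeta\rho\le\varepsilon,\qquad \rho\le\varepsilon\theta\sqrt n,\qquad \theta\sqrt\Delta\le3\varepsilon\rho. \tag{4}
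$$

The target of stage $n$ is $b=(a_0,\dots,a_{m-1})$. We use the notation
$$
\|h\|_\omega=\|\Omega h\|_2,\qquad \|g\|_*=\langle|g|^2\rangle^{1/2},\qquad F=F_\lambda(b),\qquad D=D_\lambda(h)=h^TS_\lambda b .
$$
The tangent space of the orbit $Gb$ at $b$ is $\mathcal N=\operatorname{span}_{\mathbb R}\{(ib_\ell),(i\ell b_\ell)\}$.

**Lemma 1.** *For each $n\in[n_0,4B]$, with probability at least $1-n^{-2}$, the following hold for all $h,h'\in\mathbb C^m$.*

1. *We have $\max_{\ell<2n}|a_\ell|\lesssim1$ and $cn\le\|b\|_2^2\le Cn$. For every $\lambda$, $|F_\lambda(b)|\lesssim\sqrt n$ and $|F_\lambda(a)-F_\lambda(b)|\lesssim\sqrt\Delta\,\mathbf 1_{k\ge n-\Delta}$.*
2. *$\|D(h)\|_*\lesssim\|h\|_\omega$ and $\|h^TS_\lambda h'\|_*\lesssim\zeta\|h\|_\omega\|h'\|_\omega$.*
3. *$\big\||D|\min(1,|D|/\sqrt n)\big\|_*\lesssim\big(\zeta+\|h\|_\omega/(\theta\sqrt n)\big)\|h\|_\omega$.*
4. *$\|\operatorname{Re}(\bar FD)\|_*^2\ge cn\min_{g\in\mathcal N}\|h-g\|_\omega^2$.*

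*Proof.* See Appendix B. ∎

With probability at least $1-\delta/2$ these properties hold for all $n$ simultaneously. We assume this from now on. Let $d$ be the $\|\cdot\|_\omega$-distance from $z$ to $Gb$, and let $\eta=\|Y-|F|\|_*$.

**Lemma 2.** *Suppose that $d\le\rho$, and let $h$ be $z$ minus a nearest point of $Gb$. Then $f(z)^{1/2}\lesssim d+\eta$, and*
$$
f'(z)[h]\ge d^2/\Gamma-\Gamma\eta d,\qquad \|\Omega^{-2}\nabla f(z)\|_\omega\le\Gamma(d+\eta). \tag{5}
$$
*For $n=4B$, the same holds with $\Omega$ replaced by the identity and $\langle\cdot\rangle$ by the plain average over $\Lambda$.*

*Proof.* The group $G$ acts by isometries and preserves $f$, so we may assume that the nearest point is $b$. Then $h$ is orthogonal to $\mathcal N$ in the weighted inner product. Put
$$
H=h^TS_\lambda h,\qquad J=\frac{2\operatorname{Re}(\bar FD)}{\varphi_\mu(F)},\qquad \mathcal E=|H|+|D|\min(1,|D|/\mu).
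$$
Then $F_\lambda(z)=F+2D+H$. The gradient $w/\varphi_\mu(w)$ of $\varphi_\mu$ is bounded by $1$ and is $1/\mu$-Lipschitz. Hence, with absolute constants,
$$
\varphi_\mu(F_\lambda(z))-\varphi_\mu(Y_\lambda)=J+O\big(\mathcal E+\big|Y_\lambda-|F|\big|\big),
$$
$$
\frac{\operatorname{Re}\big(\overline{F_\lambda(z)}(2D+2H)\big)}{\varphi_\mu(F_\lambda(z))}=J+O(\mathcal E).
$$
Lemma 1 and (4) give $d\lesssim\|J\|_*\lesssim d$ and $\|\mathcal E\|_*\lesssim\varepsilon d$. This proves the bound on $f(z)$. It also shows that $\|\mathcal E\|_*$ is an arbitrarily small multiple of $\|J\|_*$ when $n_0$ is large.

The derivative $f'(z)[h]$ is twice the weighted average of the product of the two displayed quantities. It is therefore at least $\|J\|_*^2-C\eta\|J\|_*$. For any direction $h'$, property 2 gives
$$
|f'(z)[h']|\le4f(z)^{1/2}\|D(h')+h'^TS_\lambda h\|_*\lesssim(d+\eta)\|h'\|_\omega .
$$
This proves (5).

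For $n=4B$, all the quantities above vanish in rows $k>2B-2$, and $\frac12\le\omega_k\le2$ in the other rows. Lemma 1 thus holds for the unweighted norms as well, and the same proof applies. ∎

The next lemma is a version of the recursion in [3].

**Lemma 3.** *Let $m_0\ge5$. For almost every $b\in\mathbb C^{m_0}$, the following holds. If $z\in\mathbb C^{m_0}$ and $|F_{k,\tau}(z)|=|F_{k,\tau}(b)|$ for all $k<m_0$ and all real $\tau$, then $z\in Gb$.*

*Proof.* Assume that $b$ has no zero entry. Rows $0$ and $1$ give $|z_0|=|b_0|$ and $|z_1|=|b_1|$. Using $G$, arrange that $z_0=b_0>0$ and $z_1=b_1>0$.

Suppose that $k\ge2$ and $z_\ell=b_\ell$ for $\ell<k$. Then
$$
F_{k,\tau}(z)=2b_0z_k\cos(k\tau/2)+\sum_{0<\ell<k}b_\ell b_{k-\ell}\cos((\ell-k/2)\tau).
$$
The coefficient of $\cos k\tau$ in the squared modulus gives $|z_k|=|b_k|$. The cross term then gives
$$
\operatorname{Re}\big(\overline{(z_k-b_k)}\,b_\ell b_{k-\ell}\big)=0\qquad(0<\ell<k). \tag{6}
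$$

For $k=2$ this leaves $z_2\in\{b_2,\bar b_2\}$. Conjugating $z$ if necessary, we get $z_2=b_2$.

For $k=3$ it leaves $z_3\in\{b_3,\bar b_3b_2/\bar b_2\}$. The coefficients of $\cos\tau$ and $\cos3\tau$ in $|F_{4,\tau}(z)|^2$ differ by $4\operatorname{Re}(z_1z_3\bar z_2^2)$. The second choice therefore forces $\operatorname{Re}(b_3\bar b_2^2)=|b_2|^2\operatorname{Re}b_3$, which fails almost everywhere.

For $k\ge4$, the numbers $b_1b_{k-1}$ and $b_2b_{k-2}$ are almost everywhere independent over $\mathbb R$. Then (6) gives $z_k=b_k$. ∎

We now follow the algorithm.

**The first stage starts with $d\le\rho$.** The density of $(a_0,\dots,a_{m_0-1})$ is at most $(\min V)^{-m_0}$ times the standard Gaussian density. Hence there is a compact set $\mathcal C$ of vectors satisfying Lemma 3 that has probability at least $1-\delta/2$ and depends only on $V$, $\delta$ and $n_0$. Fix a closed ball containing $\mathcal C$.

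Consider the pairs with $b\in\mathcal C$, $z$ in this ball and $d\ge\rho$. They form a compact set, on which
$$
\max_{k<m_0,\ \tau\in\mathbb R}\big||F_{k,\tau}(z)|^2-|F_{k,\tau}(b)|^2\big|
$$
is positive, and hence bounded below. The differences are trigonometric polynomials of degree less than $n_0$. The set $\mathcal T_{8n_0}$ contains $2n_0$ points separated by at least $\pi/(4n_0)$ on the circle. By Lagrange interpolation, the maximum over $\mathcal T_{8n_0}$ is also bounded below, uniformly in $N$ and $L$.

Take $\mathcal Z$ to be a fine net of the ball. The minimizer of (3) matches the true amplitudes to within $2\sqrt{n_0}/K$ plus a multiple of the mesh size. For a fine enough net and large $C_0$, it therefore has $d<\rho$.

**Each stage contracts.** By (5) and the inequality $2\Gamma\eta d\le d^2/\Gamma+\Gamma^3\eta^2$, a step of size $1/(4\Gamma^3)$ from a point with $d\le\rho$ leads to a distance $d_+$ with
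$$
d_+^2\le\Big(1-\frac1{8\Gamma^4}\Big)d^2+\eta^2. \tag{7}
$$
The noise assumption gives $|e_\lambda|\le\varepsilon\rho$ for $k<n$. The rows $k\ge n-\Delta$ form a fraction $\theta$ of all rows and have weight at most $2\theta$. Property 1 and (4) thus give $\eta\lesssim\varepsilon\rho+\theta\sqrt\Delta\lesssim\varepsilon\rho$, and so $\eta\le\Gamma\varepsilon\rho$.

It follows that $8\Gamma^4\eta^2\le\rho^2$, so (7) preserves the condition $d\le\rho$. At the end of the stage,
$$
d\le\big(e^{-\Gamma/8}+8\Gamma^6\varepsilon^2\big)^{1/2}\rho\le3\Gamma^3\varepsilon\rho. \tag{8}
$$

**The next stage starts within its radius.** Mark its parameters by primes. For large $n_0$ we have $\Delta'\le2\Delta$ and $\rho'\ge\rho/2$. Consequently $m\le m'\le m+2\Delta$. Also $\omega'_\ell\le2\omega_\ell$ for $\ell<m$, and $\omega'_\ell\le4\theta$ for $m\le\ell<m'$. After padding,
$$
d'\le2d+4\theta\sqrt{2\Delta}\max_{\ell<2n}|a_\ell|\le7\Gamma^3\varepsilon\rho\le\rho' .
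$$
By induction, (8) holds at $n=4B$, where $b=a$.

**Refinement.** Use the parameters of stage $4B$, and put $d_t=\operatorname{dist}(z^{(t)},a)$. Then
$$
d_0\le6\Gamma^3\varepsilon\rho\le\sqrt\delta\,\rho,\qquad \rho\le\|a\|_2 .
$$
For $Q=|\Lambda|$, the unweighted form of Lemma 2 gives (7), where $\eta\le\varepsilon\rho$ is now the root mean square of $e$ over $\Lambda$. Iterating (7) proves part 2.

Now let $e=0$ and $d_t\le\rho$. By (2), $\|\nabla f_\lambda\|_2^2\le16f_\lambda\|z^{(t)}\|_2^2\le CBf_\lambda$. The block gradient is unbiased, and its variance is at most $Q^{-1}$ times the average of $\|\nabla f_\lambda\|_2^2$. By Lemma 2, its second moment is at most $\Gamma^2(1+B/Q)d_t^2$. With $q=\alpha/\Gamma$, we obtain
$$
\mathbb E[d_{t+1}^2\mid z^{(t)}]\le\big(1-2\alpha/\Gamma+\alpha^2\Gamma^2(1+B/Q)\big)d_t^2\le(1-q)d_t^2. \tag{9}
$$
Thus $(1-q)^{-t}d_t^2$, stopped when $d_t$ first exceeds $\rho$, is a nonnegative supermartingale. The probability that it ever exceeds $\rho^2$ is at most $d_0^2/\rho^2\le\delta$. Outside this event it is never stopped, and $d_t^2\le(1-q)^t\rho^2$ for all $t$. This proves part 1. ∎

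## Appendix B: Proof of Lemma 1

Put $v_\ell=\mathbb E|b_\ell|^2$, which is zero outside $0\le\ell<m$, and $\mathsf V=\operatorname{diag}(v_\ell)$. For a sequence $y$ write $y^\tau_\ell=e^{i\ell\tau}y_\ell$.

We will use $O(n^3)$ random estimates, each failing with probability at most $n^{-10}$. Call $b$ *good* if all of them hold. We first collect two tools and then prove the four properties.

**The large sieve.** If the points $\tau$ are $2\pi/r$-separated modulo $2\pi$ and $I$ is an interval of integers, then [16]
$$
\sum_\tau\Big|\sum_{\ell\in I}y_\ell e^{i\ell\tau}\Big|^2\le(|I|+r)\|y\|_2^2 .
$$
For $\kappa\in\{\pm1,\pm2\}$, the progression $\kappa\mathcal T_n$ splits into a bounded number of such sets. Split $[0,n)$ into $O(\log n)$ intervals on which $\omega_\ell$ varies by a factor at most $2$. On each of them, $|I|+r\le C(n+r/\theta)\omega_\ell=CM\zeta^2\omega_\ell$. We obtain the following inequality and its dual:
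$$
\begin{aligned}
\sum_{\tau\in\mathcal T_n}\Big|\sum_{\ell<n}y_\ell e^{i\kappa\ell\tau}\Big|^2&\lesssim M\zeta^2\sum_\ell\omega_\ell|y_\ell|^2,\\
\sum_{\ell<n}\frac1{\omega_\ell}\Big|\sum_{\tau\in\mathcal T_n}y_\tau e^{i\kappa\ell\tau}\Big|^2&\lesssim M\zeta^2\sum_\tau|y_\tau|^2 .
\end{aligned}\tag{10}
$$

Call a family of matrices $X_\lambda$ *elementary* if
$$
X_\lambda[\ell,j]=\mathbf 1_{\ell+j=k}\,\xi_{\ell j}\cos((\ell-j)\tau/2)\quad\text{or}\quad X_\lambda[\ell,j]=\mathbf 1_{\ell+j=k}\,\xi_{\ell j}\,e^{\pm ij\tau},
$$
where $\xi_{\ell j}$ does not depend on $\tau$ and $|\xi_{\ell j}|\le C\omega_\ell^{-1/2}$. Put $\nu_\lambda=\omega_k^{-1/2}$. Then $\frac12\le\nu_\lambda^2\le\sqrt n$ and $M^{-1}\sum_\lambda\nu_\lambda^2\lesssim1$. Different values of $k$ occupy different antidiagonals, so (10) gives
$$
\|X_\lambda\|\le C\nu_\lambda,\qquad \|X_\lambda\|_F\lesssim\sqrt n,\qquad \Big\|\sum_\lambda y_\lambda X_\lambda\Big\|_F\lesssim\sqrt M\zeta\|y\|_2. \tag{11}
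$$
The families $S_\lambda$ and $T_\lambda=\sqrt{\omega_k}\,\Omega^{-1}S_\lambda$ are elementary, with $\|S_\lambda\|\le1$ and $\|T_\lambda\|\le\nu_\lambda$. For $w=\Omega h$ we have $\sqrt{\omega_k}D_\lambda=w^TT_\lambda b$.

**Matrix chaos.** Let $W_{i_1\dots i_p}$ be matrices, with $p$ bounded and with all dimensions and index ranges at most $n$. A *flattening* is the matrix obtained by attaching each of $i_1,\dots,i_p$ to either the row index or the column index. For independent standard Gaussian vectors $g^{(1)},\dots,g^{(p)}$, the iterated noncommutative Khintchine inequality [12], [13, Theorem 2.4] states that
$$
\mathbb E\Big\|\sum g^{(1)}_{i_1}\cdots g^{(p)}_{i_p}W_{i_1\dots i_p}\Big\|\le C_p(\log n)^{p/2}\max\|\text{flattening}\| .
$$
The complex case follows by taking real and imaginary parts. Variances $v_\ell\le1$ only multiply the flattenings by contractions.

The same bound holds for Wick products of entries of $b$ and $\bar b$. Indeed, take independent copies $b^{(j)}$ and write $b=p^{-1/2}\sum_jb^{(j)}$. A Wick product equals $p^{p/2}$ times the conditional expectation, given $b$, of the corresponding decoupled product, so Jensen's inequality applies. Finally, a Gaussian polynomial of degree $p$ with values in a normed space has $L^s$ norm at most $C_ps^{p/2}$ times its $L^1$ norm [17, §3.2]. Therefore, with probability at least $1-n^{-10}$, a homogeneous Wick polynomial has norm $\lesssim$ its largest flattening.

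Our coefficient tensors are averages over $\lambda$ of tensor products of matrices, possibly with bounded scalar weights. In a given flattening, call a matrix factor *split* if its two indices go to different sides, and *whole* otherwise. Its *size* is its operator norm if it is split, and its Frobenius norm if it is whole. The norm of the flattening is bounded by:

- **(a)** a constant times the average over $\lambda$ of the product of the sizes;
- **(b)** if one elementary factor is whole, $\tilde O(\zeta)$ times the root mean square of the product of the other sizes;
- **(c)** if two elementary factors are whole and on opposite sides, $\tilde O(\zeta^2)$ times the maximum of the product of the other sizes.

Rule (a) is the triangle inequality. For (b), let $\mathbf X$ have the vectorized $X_\lambda$ as its columns, so that $\|\mathbf X\|\lesssim\sqrt M\zeta$ by (11). Up to transposition, the flattening is $M^{-1}(\mathbf X\otimes I)$ times the block column of the remaining factors. For (c), it is $M^{-1}(\mathbf X\otimes I)\,U\,(\mathbf X'^T\otimes I)$, where $U$ is the block diagonal matrix of the remaining factors.

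### 1) Size of the pulse and of its trace

The difference $F_\lambda(a)-F_\lambda(b)$ vanishes unless $m=n-\Delta$ and $k\ge m$. In that case it is a sum of at most $\Delta$ orthogonal terms of bounded variance. Also $\mathbb E|F_\lambda(b)|^2\le2n$. Moment bounds for Gaussian polynomials now give property 1. They also give, for all $q\le n$ and $k<n$,
$$
\Big|\sum_{\ell<q}(|b_\ell|^2-v_\ell)\Big|\lesssim\sqrt n,\qquad \omega_k\sum_{\ell\le k}\omega_\ell^{-2}|b_\ell|^2\le3n. \tag{12}
$$
For the last bound, note that $\omega_k\sum_{\ell\le k}\omega_\ell^{-2}\le2n$. The random sum therefore has mean at most $2n$ and variance at most $2n/\theta\le2n^{3/2}$.

### 2) Upper bounds

By (1),
$$
2D_{k,\tau}(h)=e^{-ik\tau/2}(h*b^\tau)_k+e^{ik\tau/2}(h*b^{-\tau})_k. \tag{13}
$$
Consider the Gaussian matrix with $(k,\ell)$ entry $\sqrt{\omega_k/n}\,\omega_\ell^{-1}b_{k-\ell}$. Its two flattenings have squared norms at most
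$$
\max_k\frac{\omega_k}{n}\sum_{\ell\le k}\omega_\ell^{-2}\le2\qquad\text{and}\qquad\max_\ell\frac1{n\omega_\ell^2}\sum_{k=\ell}^{n-1}\omega_k\le1 .
$$
Since $|(h*b^\tau)_k|=|(h^{-\tau}*b)_k|$, it follows that for every real $\tau$,
$$
\frac1n\sum_{k<n}\omega_k|(h*b^\tau)_k|^2\lesssim\|h\|_\omega^2. \tag{14}
$$
Together with (13), this bounds $\|D\|_*$.

In $h^TS_\lambda h'$, consider the terms $h_\ell h'_j$ with $\ell\ge j$. They have $j<n/2$, so $\omega_k\omega_\ell\le4\omega_\ell^2\omega_j^2$. Applying (10) for each $k$ bounds their contribution by $\tilde O(\zeta)\|h\|_\omega\|h'\|_\omega$. The terms with $\ell<j$ are treated symmetrically.

### 3) Large values of $D$

We claim that, simultaneously for all $y\in\mathbb C^M$,
$$
\Big\|\sum_\lambda y_\lambda T_\lambda b\Big\|_2\le\Gamma_1\big(\sqrt M\zeta\|y\|_2+\theta^{-1/2}\|y\|_1\big),\qquad\text{with }\Gamma_1\lesssim1. \tag{15}
$$

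Let $\mathcal W$ be the set of matrices $\sum y_\lambda T_\lambda$ for which the bracket is at most $1$. Their Frobenius norms are $\tilde O(1)$ by (11). They lie in the convex hull of the $4M$ matrices $\pm2\sqrt\theta\,T_\lambda$ and $\pm2i\sqrt\theta\,T_\lambda$, each of norm at most $2$.

We use Maurey's empirical method. Draw $p$ independent samples from such a convex combination. By symmetrization and the noncommutative Khintchine inequality, their average has expected error $O(\sqrt{\log n/p})$ in operator norm. Hence $\mathcal W$ has $2^{-j}$-nets $\mathcal W_j\subset\mathcal W$ in that norm with $\log|\mathcal W_j|\le C4^j\log^2n$. We take $\mathcal W_0=\{0\}$.

For a fixed matrix $U$, Gaussian concentration gives $\|Ub\|_2\le\|U\|_F+s\|U\|$ with probability at least $1-e^{-s^2}$. For $1\le j\le\lceil\log_2n\rceil$, apply this with $s=C'2^j\log n$ to all differences $U\in\mathcal W_j-\mathcal W_{j-1}$ of norm at most $3\cdot2^{-j}$. A union bound gives $\|Ub\|_2\lesssim1$ for all of them. Every member of $\mathcal W$ is a sum of $O(\log n)$ such differences and a remainder of norm at most $1/n$. This proves (15).

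For $h\ne0$, set $s_0=2\Gamma_1\|h\|_\omega/\theta$ and $y_\lambda=\sqrt{\omega_k}\,\bar D_\lambda\mathbf 1_{|D_\lambda|>s_0}$. Then $\|y\|_1\le\|y\|_2^2/(\sqrt\theta s_0)$, and (15) gives
$$
\|y\|_2^2=w^T\sum_\lambda y_\lambda T_\lambda b\le\Gamma_1\sqrt M\zeta\|h\|_\omega\|y\|_2+\tfrac12\|y\|_2^2 .
$$
Thus $\|D\mathbf 1_{|D|>s_0}\|_*\lesssim\zeta\|h\|_\omega$. The other samples contribute at most $(s_0/\sqrt n)\|D\|_*$ to the norm in property 3. This proves the property.

### 4) The lower bound

Define
$$
\sigma_k=\sum_{\ell+j=k}v_\ell v_j,\qquad \beta_k=\sum_{\ell+j=k}h_\ell\bar b_\ell v_j .
$$
By (12) and the Cauchy–Schwarz inequality, $\omega_k|\beta_k|^2\le3n\|h\|_\omega^2$.

**Step 1: reduction of the quadratic form.** We show that
$$
2\|\operatorname{Re}(\bar FD)\|_*^2=\big\langle\sigma_k|D|^2-|\beta_k|^2+4(\operatorname{Re}\beta_k)^2\big\rangle+\tilde O(\zeta n)\|h\|_\omega^2. \tag{16}
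$$

The left side equals $\langle|F|^2|D|^2\rangle+\operatorname{Re}\langle\bar F^2D^2\rangle$. As a form in $w$, each term is an average over $\lambda$ built from two factors $S_\lambda$ and two factors $T_\lambda$. The first indices of the two $T$ factors are the row and column indices of the form.

Expand in Wick products. A contraction joins a $b$-index of one factor to a $\bar b$-index of another through $\mathsf V$. Two kinds of terms are kept.

- A closed loop occurs only when $F$ is contracted twice with $\bar F$. These terms sum to $(\mathbb E|F|^2)|D|^2$.
- Suppose that each $T$ is joined to a different $S$ and there is no other contraction. These terms sum to $|\beta_\lambda|^2-\mathbb E|\beta_\lambda|^2$ in $|F|^2|D|^2$, and to $2\beta_\lambda^2$ in $\bar F^2D^2$. Here $\beta_\lambda=2h^TS_\lambda\mathsf VS_\lambda\bar b$.

In every other term, the four factors form open chains, and each chain is a matrix product. A whole chain has size $\tilde O(\sqrt n)$. A split chain has size at most $\nu_\lambda^p$, where $p$ is the number of its $T$ factors. A chain that contains both $T$ factors is always split. Fix a flattening with $j$ whole chains.

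- If $j\le1$, rule (a) gives $\tilde O(\sqrt n)$, which is $\tilde O(\zeta n)$ by (4).
- If $j=2$, one whole chain is a single factor, since otherwise the term is of the second kind kept above. The other sizes have product $\tilde O(\sqrt n\,\nu_\lambda^2)=\tilde O(n)$. Rule (b) gives $\tilde O(\zeta n)$.
- If $j=3$, some whole chain is a single factor, and at most one factor lies in a split chain. The other sizes have product $\tilde O(n\nu_\lambda)$. Rule (b) gives $\tilde O(\zeta n)$.
- If $j=4$, the two $T$ factors are whole and on opposite sides. Rule (c) gives $\tilde O(\zeta^2n)$.

All these terms therefore belong to the error in (16). So does $\langle\mathbb E|\beta_\lambda|^2\rangle$, because $\omega_k\mathbb E|\beta_\lambda|^2\le4\nu_\lambda^2\|w\|_2^2$.

It remains to remove the dependence on $\tau$ from the kept coefficients. We have
$$
\mathbb E|F|^2-\sigma_k=\sum_{\ell+j=k}v_\ell v_j\cos((\ell-j)\tau),\qquad
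\beta_\lambda-\beta_k=\sum_{\ell+j=k}h_\ell\bar b_\ell v_j\cos((\ell-j)\tau).
$$
The sequence $v_\ell v_{k-\ell}$ has bounded variation. Summation by parts bounds the first expression by $C\min(n,|\sin\tau|^{-1})$, whose sum over $\mathcal T_n$ is $\tilde O(n)$. By (13) and (14), the resulting error is $\tilde O(n/r)\|h\|_\omega^2$.

For the second expression, (10) with $\kappa=\pm2$ gives
$$
\|\beta_\lambda-\beta_k\|_*\lesssim\zeta\sqrt n\,\|h\|_\omega. \tag{17}
$$
Since $|\beta|^2+2\operatorname{Re}(\beta^2)=4(\operatorname{Re}\beta)^2-|\beta|^2$, equation (16) follows.

**Step 2: the first term is coercive.** We show that
$$
\langle\sigma_k|D|^2\rangle\ge cn\|h\|_\omega^2. \tag{18}
$$

First, for every interval $E\subset[0,n)$, either sign and all $y\in\mathbb C^n$,
$$
\frac1r\sum_\tau\sum_{k\in E}|(y*b^{\pm\tau})_k|^2=\sum_\ell|y_\ell|^2\sum_{k\in E}v_{k-\ell}+\tilde O(\zeta n)\sum_\ell\omega_\ell|y_\ell|^2. \tag{19}
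$$
The first term on the right is the expectation. In the variables $\sqrt{\omega_\ell}\,y_\ell$, the fluctuation is $n$ times a Wick polynomial with tensor $M^{-1}\sum_\lambda\mathbf 1_{k\in E}X_\lambda\otimes\bar X_\lambda$, where $X_\lambda[\ell,j]=\mathbf 1_{\ell+j=k}\,\omega_\ell^{-1/2}e^{\pm ij\tau}$. Rules (b) and (c) bound every flattening with a whole factor by $\tilde O(\zeta)$.

The remaining flattening has rows $(\ell,j')$ and columns $(\ell',j)$, and is supported on $\ell+j=\ell'+j'$. Its entries have modulus at most
$$
\frac{|\mathcal D(\ell-\ell')|}{n\sqrt{\omega_\ell\omega_{\ell'}}},\qquad \mathcal D(q)=\frac1r\sum_\tau e^{iq\tau}.
$$
Each row has at most one nonzero entry for each $\ell'$, and each column has at most one for each $\ell$. Schur's test with weights $\omega_\ell^{-1/2}$ bounds the norm by $\max_\ell n^{-1}\sum_{\ell'}\omega_{\ell'}^{-1}|\mathcal D(\ell-\ell')|$. This is $\tilde O(\zeta)$ by Cauchy–Schwarz and the second inequality in (10). Thus (19) holds.

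Next put $P(\tau,\tau')=h^\tau*b^{\tau'}+h^{\tau'}*b^\tau$. By (13), $|P(0,\pm\tau)_k|=2|D_{k,\tau}|$. Direct expansion gives
$$
2\,h*b^\tau*b^{\tau'}=P(0,\tau)*b^{\tau'}+P(0,\tau')*b^\tau-P(\tau,\tau')*b. \tag{20}
$$
Define the *energy* of a term of (20) as the squared norm of its first $n$ entries, averaged over $\tau,\tau'\in\mathcal T_n$.

By (19), the first two terms on the right have energy at most $Cn^2\|D\|_*^2$. The third is a modulation of $P(0,\tau'-\tau)*b^{-\tau}$, and $\tau'-\tau\in\pm\mathcal T_n$. Fixing this difference and extending the sum to all $\tau\in\mathcal T_n$ gives the same bound.

For the left side, note that $\sum_{j<q}v_j\ge cq$ for $q\le n$. Apply (19) in $\tau'$, and bound its error by (14). The energy is at least
$$
\frac cr\sum_\tau\sum_{q=1}^n\sum_{k<q}|(h*b^\tau)_k|^2-\tilde O(\zeta n^2)\|h\|_\omega^2 .
$$
Now apply (19) for each $q$, with $E=[0,q)$ and $y_\ell=h_\ell\mathbf 1_{\ell<q}$. The energy is at least
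$$
c'\sum_\ell(n-\ell)^2|h_\ell|^2-\tilde O(\zeta n^2)\|h\|_\omega^2 .
$$
For $\ell<m$ we have $n-\ell\ge n\omega_\ell/2$. Comparing the two sides of (20) therefore gives $\|D\|_*^2\ge c\|h\|_\omega^2$.

Finally, let $\gamma>0$ be a small constant. Let $E_1$ consist of the rows $k<\gamma n$, and $E_2$ of the rows $k<n$ with $2m-2-\gamma n<k\le2m-2$. In every other row, either $\sigma_k\ge c\gamma n$ or $D=0$.

All coordinates $h_\ell$ that enter the rows of $E_1\cup E_2$ have $\omega_\ell\ge1/4$. For $E_2$, this holds because $E_2\ne\emptyset$ forces $m\le3n/4$. By (13) and (19), these rows contribute at most $(C\gamma+\tilde O(\zeta))\|h\|_\omega^2$ to $\|D\|_*^2$. Taking $\gamma$ small proves (18).

**Step 3: test directions.** For a Lipschitz function $\psi:[0,1]\to\mathbb C$, put $\psi_\ell=\psi(\ell/n)$ and
$$
g^\psi_\ell=n^{-1/2}\psi_\ell b_\ell,\qquad \beta_k^\psi=\sum_{\ell+j=k}h_\ell\bar b_\ell v_j\,\frac{\bar\psi_\ell+\bar\psi_j}{2}.
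$$
We claim that, simultaneously for all $h$ and $\psi$,
$$
\frac1n\big\langle\sigma_kD(h)\overline{D(g^\psi)}\big\rangle=n^{-3/2}\langle\sigma_k\beta_k^\psi\rangle+C_\psi\,\tilde O(\zeta)\|h\|_\omega, \tag{21}
$$
where $C_\psi$ is the supremum of $|\psi|$ plus its total variation.

By summation by parts, it suffices to treat the $m$ sequences $\psi_\ell=\mathbf 1_{\ell\le q}$. We have $D(g^\psi)=n^{-1/2}b^TS^\psi_\lambda b$, where $S^\psi_\lambda[\ell,j]=S_\lambda[\ell,j](\psi_\ell+\psi_j)/2$ is elementary.

The uncontracted term on the left of (21) has as its tensor $n^{-1/2}$ times an average of $T_\lambda\otimes S^\psi_\lambda$ with bounded weights. Its flattenings are $\tilde O(\zeta)$, by rule (b) if a factor is whole and by rule (a) otherwise. The contracted term is the main term of (21), with an extra factor $1+\cos((\ell-j)\tau)$ inside the sum. The cosine part is bounded as in (17). This proves (21).

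**Step 4: identification of the kernel.** The two generators of $\mathcal N$ give $D=iF$ and $D=ikF/2$. Adding an element of $\mathcal N$ to $h$ therefore does not change $\operatorname{Re}(\bar FD)$.

Suppose that no choice of $c$ and $n_0$ makes property 4 true for all good $b$. Then there is a sequence of admissible parameters with $n\to\infty$, of good vectors $b$, and of vectors $h$ orthogonal to $\mathcal N$ in the weighted inner product, such that
$$
\|h\|_\omega=1,\qquad n^{-1}\|\operatorname{Re}(\bar FD)\|_*^2\to0. \tag{22}
$$
Along this sequence, $\theta$ and all the errors $\tilde O(\zeta)$ tend to zero. Pass to a subsequence on which $n/B\to\xi\in[0,4]$. Put $u_*=\min(1,1/\xi)$. Let $v(u)=V(\xi u)$ on $[0,u_*)$, and $v(u)=0$ elsewhere.

Let $\pi_n$ be the complex measure with mass $n^{-1/2}h_\ell\bar b_\ell$ at $\ell/n$. For piecewise continuous $g$ with compact support in $[0,1)$, Cauchy–Schwarz and (12) give
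$$
\limsup\Big(\int|g|\,d|\pi_n|\Big)^2\le\int|g|^2(1-u)^{-2}v\,du .
$$
So the measures $|\pi_n|$ are locally bounded and do not concentrate at points. By weak compactness and the Riesz representation theorem, a subsequence of $\pi_n$ converges vaguely on $[0,1)$ to $\phi v\,du$, where $\int(1-u)^2|\phi|^2v\,du\le1$.

For $0<s<1$, let $d\chi_s=v(u)v(s-u)\,du$, and let $\sigma(s)$ be its total mass. Put $\Phi=(\phi(u)+\phi(s-u))/2$, and define $\Psi$ from $\psi$ in the same way. The measure $\chi_s$ is symmetric under $u\mapsto s-u$. For $k=\lfloor sn\rfloor$ we therefore have
$$
\sigma_k/n\to\sigma(s),\qquad n^{-1/2}\beta_k^\psi\to\int\Phi\bar\Psi\,d\chi_s .
$$
The case $\psi=1$ gives the limit of $n^{-1/2}\beta_k$. By (12), $\omega_k|\beta_k^\psi|^2/n$ is uniformly bounded, so dominated convergence applies to the averages over $k$. Hence the left side of (21) tends to
$$
[\phi,\psi]:=\int_0^1(1-s)\,\sigma(s)\int\Phi\bar\Psi\,d\chi_s\,ds .
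$$
The same argument with $g^\psi$ in place of $h$ gives $n^{-1}\langle\sigma_k|D(g^\psi)|^2\rangle\to[\psi,\psi]$.

Expanding $\langle\sigma_k|D(h)-D(g^\psi)|^2\rangle\ge0$ now yields
$$
\liminf n^{-1}\langle\sigma_k|D(h)|^2\rangle\ge2\operatorname{Re}[\phi,\psi]-[\psi,\psi].
$$
The form $[\cdot,\cdot]$ is bounded on $L^2((1-u)^2v\,du)$, and Lipschitz functions are dense in this space. The lower limit is thus at least $[\phi,\phi]$. With (16) and (22), this gives
$$
0\ge\int_0^1(1-s)\Big[\sigma(s)\int|\Phi|^2d\chi_s-\Big|\int\Phi\,d\chi_s\Big|^2+4\Big(\operatorname{Re}\int\Phi\,d\chi_s\Big)^2\Big]ds .
$$

The difference of the first two terms in the bracket is nonnegative by Cauchy–Schwarz. Equality must hold, and the last term must vanish. So for almost every $s$, the function $\Phi$ is $\chi_s$-almost everywhere a purely imaginary constant.

Thus $\phi(u)+\phi(u')$ is a purely imaginary function of $u+u'$, almost everywhere on the open set $\{0<u,u'<u_*,\ u+u'<1\}$. Applying $\partial_u(\partial_u-\partial_{u'})$ in the sense of distributions gives $\phi''=0$ on $(0,u_*)$. Consequently $\phi$ is affine and purely imaginary.

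Orthogonality to $\mathcal N$ means that
$$
\operatorname{Im}\sum_\ell\omega_\ell^2(\ell/n)^j\,n^{-1/2}h_\ell\bar b_\ell=0,\qquad j=0,1 .
$$
For any $\gamma>0$, the indices $\ell>(1-\gamma)n$ contribute $O(\gamma+\theta)$ to this sum. We may therefore pass to the limit, and obtain $\operatorname{Im}\int(1-u)^2u^j\phi v\,du=0$ for $j=0,1$. For a purely imaginary affine $\phi$, this forces $\phi=0$.

It follows that $n^{-1}\langle|\beta_k|^2\rangle\to0$. By (16) and (22), $n^{-1}\langle\sigma_k|D|^2\rangle\to0$ as well. This contradicts (18), and property 4 is proved. ∎

## Appendix C: Proof of Theorem 2

Take $b=a$ in the notation of Appendix A. We first show that, for almost every $a$, the equations $\operatorname{Re}(\bar F_\lambda D_\lambda(h))=0$ for all $\lambda\in\Lambda$ imply $h\in\mathcal N$.

Since $L<N/2$, the delays $\tau_1$ and $\tau_2=2\tau_1$ are recorded and lie in $(0,2\pi)$. For each $2\le k<B$, at least one of them, say $\tau$, has $\cos(k\tau/2)\ne0$. The sequence $p_\ell=\cos((\ell-k/2)\tau)$ satisfies $p_0+p_2=2p_1\cos\tau$, with $p_0\ne0$ and $\cos\tau\ne1$. It is therefore not constant.

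So $F_{k,\tau}/F_{k,0}$ is a nonconstant rational function of $a$, and it is nonreal almost everywhere. Assume that this holds for all such $k$, and that $a_0a_1\ne0$.

Row $0$ shows that $h_0/a_0$ is imaginary. Subtracting a real multiple of $ia$, we get $h_0=0$. Row $1$ at delay $0$ then lets us remove $h_1$ with a real multiple of $(i\ell a_\ell)$. If $k\ge2$ and $h_\ell=0$ for $\ell<k$, then $D_{k,\tau}=a_0h_k\cos(k\tau/2)$. Hence $a_0h_k$ is orthogonal to both $F_{k,0}$ and $F_{k,\tau}$, which are independent over $\mathbb R$. Thus $h_k=0$, and the claim follows by induction.

Now let $f$ be the plain average of $f_\lambda$ over $\Lambda$. By $G$-invariance, we may assume that $a$ is the point of $Ga$ nearest to $z$, so that $h=z-a$ is orthogonal to $\mathcal N$. Taylor's formula and the claim give, for $\|h\|_2\le\rho$ with $\rho$ small,
$$
f'(z)[h]=\frac8{|\Lambda|}\sum_\lambda\frac{(\operatorname{Re}\bar F_\lambda D_\lambda)^2}{\varphi_\mu(F_\lambda)^2}+O(\|h\|_2^3)\ge c\|h\|_2^2,\qquad \|\nabla f_\lambda(z)\|_2\le C\|h\|_2 .
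$$
The constants depend on $a$, $\mu$ and $\Lambda$, and we may take $C>c$. With $\alpha=c/C^2$ and $q=c\alpha$, we obtain $\mathbb E[d_{t+1}^2\mid z^{(t)}]\le(1-q)d_t^2$ whenever $d_t\le\rho$. The supermartingale argument following (9) completes the proof. ∎
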